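# How Much Can One Coupon Earn in Repeated VCG Auctions?

Claude

*Autonomous unpublished manuscript*

## Abstract

Advertising platforms compute coupons from the bids in earlier VCG auctions and read those bids as values. We ask how far the prospect of a coupon can change the earlier auctions. Consider $T$ auctions with public bids and fully rational bidders who do not discount. Values are independent, with known continuous positive densities on $[0,1]$. Suppose that the top slot is strictly best or that the bidders are identically distributed. We show that a single coupon of small face value $\epsilon$, valid only in the last auction, lets the platform collect the entire optimal welfare of all $T$ auctions except for $O(\log(1/\epsilon))$. The constant depends on the market but not on $T$. Every earlier auction is an unmodified VCG auction, and backward induction gives each bidder a unique dominant bid after every history. The optimal loss is $\Theta(\min\{T,\log(1/\epsilon)\})$, even among such rules that may offer coupons up to $\epsilon$ to everyone in every auction. The same coupon can instead make the bids independent of the values in all but the last $O(\log(1/\epsilon))$ auctions.

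## Introduction

Many platforms sell advertising slots through the VCG auction. Shen et al. (2021) propose raising its revenue with coupons, which are per-click discounts that an advertiser may refuse. Their framework has two phases. The platform first records bids in auctions without coupons, and then computes coupons from this record. Because VCG is truthful, the recorded bids are treated as values.

An advertiser who understands this procedure knows that his bids affect his coupon. One might expect the effect to be negligible when the coupon is small. A coupon of face value $\epsilon$ that is valid in one auction is worth at most $\epsilon$ to its holder, while the record may cover millions of auctions.

In this work, we determine how large the effect can be when bidders reason exactly. The revenue from a coupon can come almost entirely from auctions in which it cannot be used. All results assume independent values with continuous positive densities on $[0,1]$, public bids and no discounting. They concern rules under which backward induction yields dominant bids. Our contributions are the following.

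- We show that the influence of a coupon can grow exponentially with the number of auctions that precede it, until it reaches constant size. It cannot grow faster than exponentially.
- For balanced markets, we construct a rule that uses one coupon and earns the optimal welfare minus $O(\log(1/\epsilon))$, and we prove a matching lower bound. A market is balanced, for example, if its top slot is strictly best or its bidders are identically distributed.
- For the same markets, we construct a one-coupon rule under which the bids carry no information about values outside the last $O(\log(1/\epsilon))$ auctions. This order is also optimal.

### Related Works

Our work is related to coupon design. Shen et al. (2020) study second-price auctions, and Shen et al. (2021) treat several slots. We use their model and their decomposition into sub-VCG auctions. Their coupons act within one auction, so they cannot earn more than the optimal auction of Myerson (1981).

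Our work is also related to auctions with forward-looking bidders. Tang and Zeng (2018) study bidders who manipulate the distribution that the seller learns. Deng et al. (2020) bound the gain from manipulating the samples used to set a reserve price. Dynamic mechanisms earn more than repeated static ones by linking allocations and payments across rounds (Ashlagi, Daskalakis, and Haghpanah 2016; Balseiro, Mirrokni, and Paes Leme 2018). If the seller can charge entry fees, full extraction is elementary. Our platform cannot change the allocation rule or the payment rule before the last auction.

The closest ideas come from repeated games. Benoît and Krishna (1985) use a choice among final-period equilibria to support a wide range of earlier behavior. Chou and Geanakoplos (1988) and Conlon (1996) show that a tiny perturbation at the end of a game can be magnified backward to support cooperation. The idea of backward magnification is theirs. We use the promised utilities of Abreu, Pearce, and Stacchetti (1990) and the tangent half-space method of Fudenberg, Levine, and Maskin (1994). Miller (2012) studies ex post incentives in repeated games with private information.

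Abreu and Matsushima (1992) obtain unique implementation with small fines when the designer chooses the whole mechanism. Making an action dominant through rewards that are never paid on the equilibrium path follows Monderer and Tennenholtz (2004). For no-regret learners, Zhang et al. (2023) show that a bounded total budget cannot in general steer play.

## Preliminaries

This section describes a single auction and then the repeated setting.

### VCG Auction with Coupons

There are $n$ bidders and $m<n$ slots, with click-through-rates $1\ge\alpha_1\ge\dots\ge\alpha_m>\alpha_{m+1}=0$. Put $d_k=\alpha_k-\alpha_{k+1}$ and $A=\sum_k\alpha_k=\sum_k kd_k$. Bids are non-negative, and ties are broken by a fixed rule.

Let $\tau_{ik}(b)$ be the $k$-th highest entry of $b_{-i}$. Let $I_{ik}(b)$ indicate that bidder $i$ is ranked in the top $k$. Bidder $i$ receives $\pi_i=\sum_k d_kI_{ik}$ clicks. With value $v_i$ and coupon $c_i\ge 0$, his utility is

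$$\sum_{k=1}^m d_kI_{ik}(b)\,\bigl(v_i+c_i-\tau_{ik}(b)\bigr).\tag{1}$$

Values are independent across bidders and auctions. In each auction, $v_i$ is drawn from a publicly known distribution $F_i$ on $[0,1]$ with a continuous positive density $f_i$ and mean $\mu_i$. Bidder $i$ learns it just before that auction. Three facts are immediate.

- The total number of clicks is always $A$.
- Bidding $0$ gives non-negative utility.
- Without a coupon, bidder $i$'s utility lies in $[-b_i,1]$.

Let $u(c)$ be the vector of expected utilities when each bidder bids $v_i+c_i$. Write $u=u(0)$, which has positive entries. Let $R_0$ be the expected revenue of truthful VCG. The optimal expected welfare of one auction is $\mathrm{SW}=R_0+\sum_i u_i$.

### Coupons Computed from Bids

The platform holds $T$ auctions and publishes the bids after each one. It may also run public lotteries. Each bidder maximizes the expected sum of his utilities.

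**Definition 1.** An *$\epsilon$-rule* is a commitment that assigns coupons in $[0,\epsilon]^n$ to each auction as a function of earlier bids and lotteries. It is a *single-coupon rule* if the first $T-1$ auctions have no coupons and, in the last, one bidder gets the coupon $\epsilon$ and the others get none.

Rules do not depend on whether coupons are redeemed, so redeeming is always optimal.

We solve a rule from the end. Fix a history, and let $Y_i(b)$ be bidder $i$'s expected utility from later auctions if the current bids are $b$. In the last auction, $Y=0$. A bid is *dominant* if it maximizes the sum of (1) and $Y_i(b)$ against every $b_{-i}$.

**Definition 2.** A rule is *solvable* if this procedure gives a unique dominant bid for every history, bidder and value. Its *loss* is $T\cdot\mathrm{SW}$ minus its expected total revenue under these bids.

The resulting strategies form a perfect Bayesian equilibrium, and at each step every other bid is weakly dominated. Since a bidder can always bid $0$, his expected remaining utility is non-negative after every history.

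Constants may depend on $n$, $\alpha$ and the $F_i$, but never on $T$ or $\epsilon$. "Small $\epsilon$" means that $\epsilon$ is positive and below such a constant. All proofs are in the supplementary materials at the end.

## Problem Analysis

We begin with a form of the dominant-strategy property of Shen et al. (2021), and then bound what any rule can do.

**Proposition 1.** *Let $\psi$ be strictly increasing on $[0,\infty)$, and suppose $\psi(\beta)=v_i$. If bidder $i$'s payoff is $\sum_k d_kI_{ik}\,(v_i-\psi(\tau_{ik}))+h(b_{-i})$, then $\beta$ is his unique dominant bid. It yields $\sum_k d_k(v_i-\psi(\tau_{ik}))^++h(b_{-i})$.*

If coupons ignore past bids, bidders therefore bid $v_i+c_i$, and the revenue is at most $R_0+A\epsilon$ per auction. Dependence on past bids creates a second source of revenue.

**Example 1.** Take two identically distributed bidders, one slot with $\alpha_1=1$, and $T=2$. Give the coupon to the first winner. In the second auction, the holder's expected utility exceeds his rival's by $\mathbb E[v_1+\epsilon-v_2]=\epsilon$. So both bid $v_i+\epsilon$ in the first auction, whose revenue rises by $\epsilon$.

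The next theorem limits how quickly such effects compound.

**Theorem 1.** *For every solvable $\epsilon$-rule, the following hold.*

1. *When $t$ auctions remain, including the current one, every bid is within $13^{t-1}\epsilon/\alpha_1$ of the bidder's value.*
2. *For small $\epsilon$, the loss is $\Omega(\min\{T,\log(1/\epsilon)\})$.*

### Comparison with Related Work

The results on backward magnification cited above show that a desired equilibrium exists in a game with observed actions and no private values. Matching Theorem 1 raises three further issues.

First, values are private, so the platform cannot detect a slightly shaded bid. Second, we require unique dominant bids, so incentives must work against every profile of rival bids, including simultaneous deviations. Third, the loss must not grow with $T$. A deviator must then be held to bounded utility over an arbitrarily long horizon, although the platform cannot exclude him and outbidding him costs the others money.

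## Warm up

In this section we set up a recursion and apply it to the last two auctions. Let $\mathcal V_t\subseteq\mathbb R^n$ be the set of expected total utility vectors of solvable single-coupon rules with $t$ auctions. These are the promises that the platform can keep when $t$ auctions remain. Write $e_j$ for the $j$-th unit vector.

**Proposition 2.** *Each $\mathcal V_t$ is convex, and $\mathcal V_1=\operatorname{conv}\{u(\epsilon e_j):j\in[n]\}$. Let $Y$ map bid profiles into $\mathcal V_t$. Suppose the coupon-free auction with added payoff $Y(b)$ has unique dominant bids. Then its expected payoff vector belongs to $\mathcal V_{t+1}$. In particular, $u+\mathcal V_t\subseteq\mathcal V_{t+1}$.*

The set $\mathcal V_1$ has dimension at most $n-1$, because the platform only chooses who gets the coupon. One round of competition for the coupon, as in Example 1, supplies the missing dimension.

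**Proposition 3.** *For small $\epsilon$, the set $\mathcal V_2$ contains an $n$-dimensional Euclidean ball of radius $\Omega(\epsilon)$.*

## Solution for the General Case

We first enlarge this ball to constant size. We then turn it into a cube whose upper corner grows linearly while its lower corner stays fixed. Finally, we use the cube to collect the bidders' surplus.

### Magnifying the Coupon

A promise of future utility can imitate a discount that depends on the price.

**Definition 3.** A *nudge* consists of bounded Lipschitz functions $\eta_i:[0,\infty)\to\mathbb R$ with $\eta_i(0)=0$, and bounded continuous functions $h_i(b_{-i})$. Its payoff is

$$w_i(b)=\sum_k d_kI_{ik}(b)\,\eta_i(\tau_{ik}(b))+h_i(b_{-i}).$$

Let $E_{ijk}$ be the event that $v_i$ is among the $k$ highest values and $v_j$ is the $(k+1)$-th highest. For $i\ne j$, define

$$P_{ij}[\eta]=\sum_k d_k\,\mathbb E\bigl[\eta(v_j)\mathbf 1_{E_{ijk}}\bigr],\qquad P_{ij}=P_{ij}[1]>0.$$

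**Proposition 4.** *Fix a nudge. For all sufficiently small $s>0$, the coupon-free auction with added payoff $sw(b)$ has unique dominant bids. Its expected payoff vector is $u+sD_s$, where $D_s\to D$ as $s\to0$ and*

$$D_i=\mathbb E[w_i(v)]-\sum_{j\ne i}P_{ij}[\eta_j].\tag{2}$$

The first term in (2) is what the platform promises to bidder $i$. The second is the effect of the other bidders' changed bids on his prices, and it requires no promise to him. The key fact is that this effect can be exploited in every direction.

**Proposition 5.** *For every $\lambda\ne0$ there is a nudge with $\lambda\cdot D>\sup_b\lambda\cdot w(b)$.*

When $\lambda$ has mixed signs, the nudge changes one bidder's behavior at low values. There he is much more likely to set a price than to change the set of winners. A suitable bidder exists because of the signature of the Hessian of an elementary symmetric polynomial.

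**Theorem 2.** *There is a constant $\gamma_0>0$ such that, if $\mathcal V_t$ contains a ball of radius $\rho$, then $\mathcal V_{t+1}$ contains a ball of radius $\rho+\gamma_0\min\{\rho,1\}$.*

### Constructing Fee Auctions

Let $\ell$ be the number of slots whose click-through-rate is $\alpha_1$. Thus $d_\ell>0$, and $d_k=0$ for $k<\ell$.

**Definition 4.** The market is *balanced* if $\ell u_i<\sum_j u_j$ and $\ell\mu_i<\sum_j\mu_j$ for every $i$.

Every market with $\alpha_1>\alpha_2$ is balanced, and this includes all single-slot markets. Every market with identically distributed bidders is also balanced, since $\ell<n$.

Fix a small constant $\zeta\in(0,1/n]$. For a ranking $\sigma$ of the bidders and a number $x\ge0$, the *fee profile* $\beta^{\sigma,x}$ asks the bidder of rank $k$ to bid

$$\zeta(n-k)+x\cdot\mathbf 1[k\le\ell+1].$$

At $x=0$, each bidder pays at most $n\zeta\le1$. Raising $x$ leaves the allocation unchanged. It charges an extra $d_\ell x$ to each member of the set $S(\sigma)$ of the top $\ell$ bidders, and nothing to the others.

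**Proposition 6.** *In a balanced market, there are constants $\zeta,\gamma,K>0$ with the following property. Every $g\in[0,\gamma]^n$ is the expected utility vector of a lottery over fee profiles whose bids are at most $K$.*

**Proposition 7.** *In a balanced market, there are constants $L>0$ and $M>L+2$ such that the following holds for small $\epsilon$. There are $t_0=O(\log(1/\epsilon))$ and $a\in[0,t_0+1]^n$ with*

$$a+[L,\;M+\gamma(t-t_0)]^n\subseteq\mathcal V_t\qquad\text{for all }t\ge t_0.$$

### Algorithm Design for the General Case

Algorithm 1 induces the bidders to prepay their future surplus by overbidding. It has an integer parameter $N\ge N_0=\lceil 2/(\gamma d_\ell)\rceil$. The proof shows that it is well defined once $T$ exceeds a constant multiple of $t_0+N$.

**Algorithm 1: A single-coupon rule**

1. Set $Q=n!\,N$, $T'=T-Q-1$ and $\Phi=T'u-a-(L+Q+2)\mathbf 1$.
2. Write $\Phi=\sum_{|S|=\ell}\phi_S\mathbf 1_S$ with all $\phi_S\ge0$.
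3. In the first $Q$ auctions, use each ranking $\sigma$ exactly $N$ times. Request the bids $\beta^{\sigma,x}$ with $x=\phi_{S(\sigma)}/(d_\ell N\,\ell!\,(n-\ell)!)$.
4. At the first auction in which a request is violated, abandon this schedule. Continue with the rule from Proposition 7 that promises $a_j+L$ to each deviator $j$ and $a_j+M+\gamma T'/2$ to every other bidder $j$.
5. If no request is violated, ignore all later bids and give the coupon to bidder 1.

**Theorem 3.** *In a balanced market, for small $\epsilon$ and every $T$, there is a solvable single-coupon rule with loss $O(\min\{T,\log(1/\epsilon)\})$. Hence the optimal loss is*

$$\Theta\bigl(\min\{T,\log(1/\epsilon)\}\bigr),$$

*both among solvable single-coupon rules and among all solvable $\epsilon$-rules. Moreover, for every $B$ above a constant, some solvable single-coupon rule keeps all dominant bids at most $B$ and has loss $O(T/B+\log(1/\epsilon))$.*

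By comparison, repeating Myerson's auction loses an amount linear in $T$. The same tools also show how uninformative the record of bids can be.

**Theorem 4.** *In a balanced market, for small $\epsilon$ and every $T$, there is a solvable single-coupon rule under which the bids in all but the last $O(\log(1/\epsilon))$ auctions are independent of all values.*

By Theorem 1, the order $\log(1/\epsilon)$ cannot be reduced. When the top slots are tied, Theorem 3 does need some condition such as balance.

**Example 2.** Let $n=3$, $\alpha=(1,1)$ and $\mu=(0.9,0.1,0.1)$. Without coupons, both winners pay the same price, so bidder 1 pays at most what the other two pay together. Those two have non-negative expected utility, so they pay at most $0.2T$ in expectation. A solvable single-coupon rule therefore earns at most $0.4T+O(1)$, whereas $\mathrm{SW}\ge0.9$.

## Conclusion

In this paper, we determine the power of a coupon that depends on earlier bids. In balanced markets satisfying our assumptions, one small coupon extracts all welfare except for a tight logarithmic term. It can also remove nearly all information from a record of unmodified VCG auctions.

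These results rely on exact backward induction, commitment and known distributions. Participation is rational in expectation, but a bidder may pay more than his value in a fee auction. We do not claim that the learning algorithms of Shen et al. (2021) cause these effects, or that real advertisers would follow our rules. Indeed, under any single-coupon rule, bidding $v_i+c_i$ throughout is a $2\epsilon$-equilibrium. Our results show that such an approximate guarantee can coexist with exact dominant bids that are entirely different.

## Supplementary Materials

### Proof of Proposition 1

Bidding $\beta$ gives $I_{ik}=1$ when $\tau_{ik}<\beta$ and $I_{ik}=0$ when $\tau_{ik}>\beta$. It therefore collects every positive term and no negative term.

For uniqueness, take $b_i\ne\beta$ and let every rival bid $\tau=(b_i+\beta)/2$. Since $n-1\ge m$, one of the two bids wins the top slot and the other wins nothing. So $b_i$ is worse by $\alpha_1|v_i-\psi(\tau)|>0$. ∎

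### Proof of Theorem 1

Let $\rho_t$ be the supremum of $\|V-tu\|_\infty$ over all histories with $t$ auctions remaining, where $V$ is the vector of expected remaining utilities. Then $\rho_0=0$.

Fix a history with $t$ auctions remaining and coupons $c$. Let $b_i$ be the dominant bid at value $v_i$. Suppose all rivals bid halfway between $b_i$ and $v_i+c_i$. Relative to bidding $v_i+c_i$, the bid $b_i$ loses $\alpha_1|b_i-v_i-c_i|/2$ now and gains at most $2\rho_{t-1}$ later. Hence both $|b_i-v_i-c_i|$ and $|b_i-v_i|$ are at most

$$\chi=\epsilon+4\rho_{t-1}/\alpha_1.$$

The current utility (1) equals

$$\sum_k d_k(b_i-\tau_{ik}(b))^++\pi_i(v_i+c_i-b_i).$$

Under dominant bids, $|\tau_{ik}(b)-\tau_{ik}(v)|\le\chi$. So this utility differs from the truthful utility $\sum_kd_k(v_i-\tau_{ik}(v))^+$ by at most $3\alpha_1\chi$. Averaging over lotteries preserves the bound. Thus $\rho_t\le13\rho_{t-1}+3\epsilon$, which gives $\rho_t\le(13^t-1)\epsilon/4$. Substituting into $\chi$ proves part 1.

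Because a bidder can bid $0$, the infimum of $V_i$ over histories with $t+1$ auctions remaining is at least the infimum with $t$ remaining. His initial utility is therefore at least $tu_i-\rho_t$ for every $t\le T$. Take

$$t=\min\Bigl\{T,\ \bigl\lfloor\tfrac12\log_{13}(1/\epsilon)\bigr\rfloor\Bigr\}.$$

For small $\epsilon$, we have $t\ge1$ and $\rho_t\le\sqrt\epsilon/4\le u_i/2$. Revenue is welfare minus utilities, and expected welfare is at most $T\cdot\mathrm{SW}$. So the loss is at least $\frac t2\sum_iu_i$. ∎

### Proof of Proposition 2

An initial public lottery over rules gives convexity. Proposition 1 with $\psi(x)=x-c_i$ gives $\mathcal V_1$. For the recursion, run the coupon-free auction and continue after bids $b$ with a rule that attains $Y(b)$. A constant $Y$ gives the last claim. ∎

Each application below uses finitely many explicit formulas, which can be chosen Borel in the target vector and the bids. The resulting rules are therefore measurable.

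### Proof of Proposition 3

We have $u_i(c)=\sum_kd_k\,\mathbb E(v_i+c_i-\tau_{ik}(v+c))^+$. The integrand is Lipschitz in $c$, and it is differentiable at $0$ when the values are distinct. By dominated convergence, $u(c)=u+Jc+o(\|c\|)$, where

$$J_{ij}=-P_{ij}\quad(i\ne j),\qquad J_{ii}=\sum_{j\ne i}P_{ij}.$$

The matrix $-J$ is the generator of an irreducible Markov chain. So the kernel of $J$ is spanned by $\mathbf 1$, and its left kernel is spanned by a positive unit vector $\lambda^*$. In particular, the columns of $J$ are affinely independent and lie in the hyperplane orthogonal to $\lambda^*$.

As $\epsilon\to0$, the vertices of $(\mathcal V_1-u)/\epsilon$ converge to these columns. For small $\epsilon$, the set $\mathcal V_1$ is thus an $(n-1)$-simplex with a positive unit normal $\lambda\to\lambda^*$. It contains an $(n-1)$-dimensional disc of radius $\Omega(\epsilon)$ around its centroid $z$.

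Put $\bar\lambda_i=1/\lambda_i$ and define

$$Y_i(b)=z_i+s\bar\lambda_i\,(\pi_i(b)-A/n).$$

Since the total number of clicks is $A$, we have $\lambda\cdot(Y(b)-z)=0$. Take $s$ to be a sufficiently small constant multiple of $\epsilon$. Then $Y(b)$ lies in the disc for every $b$.

By Proposition 1, bidder $i$'s unique dominant bid is $v_i+s\bar\lambda_i$. So $\mathcal V_2$ contains

$$V=u(s\bar\lambda)+z-\frac{sA}{n}\bar\lambda=u+z+s\Bigl(J\bar\lambda-\frac An\bar\lambda\Bigr)+o(\epsilon).$$

The vector $(V-u-z)/\epsilon$ converges. The inner product of its limit with $\lambda^*$ is $-As/\epsilon$, a nonzero constant.

The set $\mathcal V_2$ also contains $u+\mathcal V_1$. After translating by $-u-z$ and dividing by $\epsilon$, the $n$ vertices of this simplex and the point $V$ converge to the vertices of a nondegenerate $n$-simplex. Their convex hull therefore contains a ball of radius $\Omega(\epsilon)$. ∎

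### Proof of Proposition 4

For small $s$, the function $\psi_i(x)=x-s\eta_i(x)$ is an increasing bijection of $[0,\infty)$. By Proposition 1, the unique dominant bid is

$$b_i=\psi_i^{-1}(v_i)=v_i+s\eta_i(v_i)+O(s^2),$$

and the payoff is $\sum_kd_k(v_i-\psi_i(\tau_{ik}(b)))^++sh_i(b_{-i})$.

Fix distinct values and let $s\to0$. If $i$ is outside the top $k$, the $k$-th positive part is eventually zero. On $E_{ijk}$, it is eventually

$$v_i-v_j+s\bigl(\eta_i(v_j)-\eta_j(v_j)\bigr)+O(s^2).$$

Also $h_i(b_{-i})\to h_i(v_{-i})$. The difference quotients in $s$ are uniformly bounded, so dominated convergence gives (2). ∎

### Proof of Proposition 5

**Case 1: all $\lambda_i$ are nonzero and have the same sign.** Let $\eta(x)=\min\{1,x/\delta\}$. With indices taken modulo $n$, set

$$\eta_i=-\eta/\lambda_i,\qquad h_i=-A\,(1-\eta(b_{i+1}))/\lambda_i.$$

Each of the top $k$ bidders has $\tau_{ik}=b_{(k+1)}$, the $(k+1)$-th highest bid. Therefore

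$$\lambda\cdot w(b)=-\sum_k kd_k\Bigl[\eta(b_{(k+1)})+\sum_l(1-\eta(b_l))\Bigr]\le-A.$$

As $\delta\to0$, Equation (2) gives

$$\lambda\cdot D\to-A+\sum_{i\ne j}\frac{\lambda_i}{\lambda_j}P_{ij}>-A.$$

So a small $\delta$ suffices.

**Case 2: all other $\lambda$.** Put $\omega_i=1/f_i(0)$. Let $H$ be the Hessian at $\omega$ of the elementary symmetric polynomial of degree $m+1$ in $n$ variables. Thus $H_{ii}=0$, and for $i\ne j$,

$$H_{ij}=\sum_{S\subseteq[n]\setminus\{i,j\},\ |S|=m-1}\ \prod_{l\in S}\omega_l>0.$$

We use Theorem 1.1(i) of Murai, Nagaoka, and Yazawa (2021). It states that, for a simple matroid of rank at least two, the Hessian of the basis generating polynomial has signature $(+,-,\dots,-)$ at every positive point. Applied to the uniform matroid of rank $m+1$, it shows that $H$ is negative definite on some hyperplane.

Set $x_i=\lambda_i\omega_i$ and $q=Hx$. We claim that some $j$ satisfies

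$$q_j\ne0\quad\text{and}\quad\lambda_jq_j\le0.\tag{3}$$

If the nonzero entries of $\lambda$ share a sign, then some $\lambda_j$ is zero. This $j$ satisfies (3), because the off-diagonal entries of $H$ are positive.

Otherwise, the positive and negative parts $x^+$ and $x^-$ are both nonzero. Suppose that $x_jq_j\ge0$ for all $j$. Summing separately over their two supports gives

$$(x^+)^\top Hx^+\ge(x^+)^\top Hx^-,\qquad (x^-)^\top Hx^-\ge(x^+)^\top Hx^-.$$

The common right-hand side is positive. So $H$ is positive semidefinite on the plane spanned by $x^+$ and $x^-$. This is impossible, because that plane meets every hyperplane in a nonzero vector. Hence some $x_jq_j<0$, which proves (3).

Fix such a $j$, and let $\varsigma=\operatorname{sign}(q_j)$ and $\eta(y)=(\min\{y,\delta-y\})^+/\delta$. Nudge only bidder $j$, with

$$\eta_j=-\varsigma\eta,\qquad h_j=\varsigma\sum_kd_k\,\eta(\tau_{jk}).$$

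Then $w_j=\varsigma\sum_kd_k(1-I_{jk})\,\eta(\tau_{jk})$. By (3), $\lambda\cdot w(b)\le0$ for every $b$.

It remains to show that $\lambda\cdot D>0$. If $w_j(v)\ne0$, at least $n-m+1$ values are at most $\delta$. So $\mathbb E|w_j(v)|=O(\delta^{n-m+1})$. The same bound holds, for the same reason, for the terms with $k<m$ in $P_{ij}[\eta]$. The term with $k=m$ is

$$d_m\sum_{\substack{|S|=m\\ i\in S,\ j\notin S}}\int_0^\delta\eta(y)f_j(y)\prod_{l\in S}(1-F_l(y))\prod_{l\notin S\cup\{j\}}F_l(y)\,dy.$$

Since $F_l(y)=(f_l(0)+o(1))y$ near $0$, we obtain

$$P_{ij}[\eta]=(C_0\,\omega_iH_{ij}+o(1))\,\delta^{n-m},$$

where

$$C_0=d_m\prod_lf_l(0)\int_0^1\min\{y,1-y\}\,y^{n-m-1}\,dy>0.$$

Equation (2) now gives $\lambda\cdot D=(C_0|q_j|+o(1))\,\delta^{n-m}$, which is positive for small $\delta$. ∎

### Proof of Theorem 2

For a fixed nudge, $\lambda\cdot D-\sup_b\lambda\cdot w(b)$ is continuous in $\lambda$, because $w$ is bounded. By Propositions 4 and 5 and compactness of the unit sphere, there are finitely many nudges and constants $\kappa,\Lambda,s_0>0$ with the following property. For every unit vector $\lambda$, one of these nudges has unique dominant bids and satisfies

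$$\lambda\cdot(D_s-w(b))\ge\kappa,\qquad\|D_s-w(b)\|\le\Lambda$$

for all $b$ and all $0<s\le s_0$. In particular, $\kappa\le\Lambda$.

Let the given ball have center $z$, and put $s=\min\{s_0,\kappa\rho/\Lambda^2\}$. Consider a target $z+u+r\lambda$ with $\|\lambda\|=1$ and $0\le r\le\rho+s\kappa/2$. If $r\le\rho$, it belongs to $u+\mathcal V_t$. Otherwise, choose the nudge for $\lambda$ and set

$$Y(b)=z+r\lambda-s\,(D_s-w(b)).$$

Since $s\Lambda^2\le\kappa r$,

$$\|Y(b)-z\|^2\le r^2-2rs\kappa+s^2\Lambda^2\le r^2-rs\kappa\le(r-s\kappa/2)^2\le\rho^2.$$

The last step uses $s\kappa\le\rho<r$. Thus $Y(b)\in\mathcal V_t$ for every $b$.

The map $Y$ differs from $sw$ by a constant. So the dominant bids are unique, and the expected payoff is $u+sD_s+z+r\lambda-sD_s$, which is the target. The radius has grown by $s\kappa/2\ge\gamma_0\min\{\rho,1\}$, where $\gamma_0=\frac\kappa2\min\{s_0,\kappa/\Lambda^2\}$. ∎

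### Proof of Proposition 6

The polytope $\{x\in[0,1]^n:\sum_ix_i=\ell\}$ has vertices $\mathbf 1_S$ with $|S|=\ell$. These vectors therefore generate the cone

$$\mathcal C=\Bigl\{x\ge0:\ \ell x_i\le\sum_jx_j\text{ for all }i\Bigr\}.$$

Balance says that $u$ and $\mu$ lie in its interior.

For a uniformly random ranking $\sigma$, the profile $\beta^{\sigma,0}$ gives expected utility $G=(A/n)\mu-O(\zeta)$. Choose $\zeta$, and then $\gamma$, so small that $G-[0,\gamma]^n\subseteq\mathcal C$.

Given $g$, write $G-g=\sum_S\phi_S\mathbf 1_S$ with $\phi_S\ge0$. Each $\phi_S$ is at most $\max_iG_i\le1$. Draw $\sigma$ uniformly and use $x=\binom n\ell\phi_{S(\sigma)}/d_\ell$. The expected extra payments are $G-g$, so the expected utility is $g$. All bids are at most $K=1+\binom n\ell/d_\ell$. ∎

### Proof of Proposition 7

Let $f_{\min}>0$ be a lower bound on all densities. Define

$$L=K+2,\qquad K'=1+L/\alpha_m,\qquad L'=L+K'+2,$$

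$$M_r=M+\gamma r,\qquad\theta_r=\frac{K'}{M_r-L'}\qquad(r=0,1,\dots).$$

Choose the constant $M>L'+K'$ so large that $\sum_{r\ge0}\theta_r^2<f_{\min}$.

By Proposition 3 and Theorem 2, there is $t_0=O(\log(1/\epsilon))$ such that $\mathcal V_{t_0}$ contains a cube $a+[0,M]^n$. Utilities over $t_0$ auctions lie in $[0,t_0+1]$, so the entries of $a$ do too.

From now on, measure promises relative to $a$. We prove two claims by induction on $r$.

- **(A)** The set $\mathcal V_{t_0+r}-a$ contains $[L,M_r]^n$.
- **(B)** For each $i$, it contains a point $y^i$ with $y^i_j\ge L'$ for all $j\ne i$ and
$$0\le y^i_i\le\sum_{r'<r}\theta_{r'}^2/f_{\min}<1.$$

Both hold for $r=0$. Assume that they hold for $r$.

**Step for (A).** Fix $y\in[L,M_r]^n$ and request a bid profile $\beta\in[0,K]^n$. Define the promise $Y$ as follows.

- If nobody deviates, $Y=y$.
- If only bidder $i$ deviates, $Y=y^i$.
- If at least two bidders deviate, they get $L$ and the others get $L'$.

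Suppose all rivals of bidder $j$ comply. Then complying gives him at least $L-K=2$, and deviating gives at most $1+y^j_j<2$. Suppose instead that some rival deviates. Then complying gives at least $L'-K>L+2$, and deviating gives at most $L+1$. So compliance is strictly dominant at every value.

Applying this to the lotteries of Proposition 6 gives $y+g\in\mathcal V_{t_0+r+1}-a$ for every $g\in[0,\gamma]^n$. This proves (A) for $r+1$.

**Step for (B).** Fix $i$. Choose $\xi\in(0,1)$ with $\Pr[v_i>\xi]=\theta_r$, and put $\Delta=K'-\xi$. Request the bid $K'$ from every $j\ne i$, and make no request of $i$. Define $Y$ as follows.

- If some request is violated, $Y_i=L+\Delta\pi_i$. Each deviator gets $L$, and each complying bidder $j\ne i$ gets $L'$.
- If no request is violated and $\pi_i=0$, then $Y=y^i$.
- If no request is violated and $\pi_i>0$, then $Y_i=y^i_i+\Delta\pi_i$ and $Y_j=M_r$ for $j\ne i$.

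The first promise lies in $[L,M_r]^n$ because $L+K'<L'<M$. The third lies there because $L=(K'-1)\alpha_m\le\Delta\pi_i\le K'$ and $0\le y^i_i<1$. So all these promises can be kept.

Whatever the others do, a bidder $j\ne i$ gets at least $L'-K'=L+2$ by complying and at most $L+1$ by deviating. In all three cases, $Y_i$ is $\Delta\pi_i$ plus a function of $b_{-i}$. By Proposition 1, bidder $i$'s unique dominant bid is $v_i+\Delta$.

Under these bids, bidder $i$ takes the top slot if $v_i>\xi$ and gets nothing if $v_i<\xi$. His expected payoff is

$$y^i_i+\alpha_1\mathbb E(v_i-\xi)^+\le y^i_i+\theta_r(1-\xi)\le y^i_i+\theta_r^2/f_{\min}.$$

Every other bidder's expected payoff is at least

$$-K'+(1-\theta_r)L'+\theta_rM_r=L'.$$

This proves (B) for $r+1$. Claim (A) is the proposition. ∎

### Proof of Theorem 3

Fix $N\ge N_0$. Recall that $u$ is interior to $\mathcal C$ and that $a\in[0,t_0+1]^n$. So there is a constant $C$, independent of $N$, such that $T\ge C(t_0+N)$ implies $\Phi\in\mathcal C$ and $T'\ge2t_0$.

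If $T<C(t_0+N)$, give the coupon to bidder 1 regardless of the bids. The loss is at most $T\cdot\mathrm{SW}+1=O(T)$.

Otherwise, run Algorithm 1. Step 2 is possible because $\Phi\in\mathcal C$, and each $\phi_S$ is at most $T'$. Every requested bid is therefore at most

$$1+\frac{T'}{d_\ell N}\le1+\frac{\gamma T'}2.$$

More than $T'$ auctions remain after any fee auction, and $T'-t_0\ge T'/2$. So Proposition 7 supplies the promises in Step 4.

**Solvability.** The continuation rules in Steps 4 and 5 are solvable. We treat the fee auctions from last to first. In the current one, consider bidder $j$'s payoff from now on, at any value.

- If he deviates, he gets at most $a_j+L+1$.
- If he complies and some rival deviates, he gets at least $a_j+M+\gamma T'/2-(1+\gamma T'/2)=a_j+M-1$.
- If everyone complies, then by induction they also comply in the later fee auctions. He pays at most $\Phi_j+Q$ in all fee auctions together. Afterward he expects $T'u_j$ from the coupon-free auctions and a non-negative amount from the last one. So he gets at least $T'u_j-\Phi_j-Q=a_j+L+2$.

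Since $M>L+2$, compliance is strictly dominant.

**Revenue.** The fee auctions earn at least $\sum_j\Phi_j$. The next $T'$ auctions are truthful and earn $T'R_0$. The last earns at least $-\epsilon$. The total is at least

$$T'\cdot\mathrm{SW}-\sum_ja_j-n(L+Q+2)-\epsilon=T\cdot\mathrm{SW}-O(t_0+N).$$

In both cases, the loss is $O(\min\{T,t_0+N\})$. Taking $N=N_0$ proves the upper bound, and Theorem 1 gives the matching lower bound.

Finally, all dominant bids outside Step 3 are bounded by a constant, after every history. For $B$ above this constant and above $2$, take $N=\max\{N_0,\lceil T/(d_\ell(B-1))\rceil\}$. Then the bids in Step 3 are also at most $B$, and the loss is $O(T/B+\log(1/\epsilon))$. ∎

### Proof of Theorem 4

If $T\le t_0$, there is nothing to prove. Otherwise, start from the promise $a+L\mathbf 1$. In each of the first $T-t_0$ auctions, use the step for (A) in the proof of Proposition 7, with $y=L\mathbf 1$ and $g=0$.

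Compliance is strictly dominant, so the promise stays unchanged along the path of play. The bids in these auctions are then fee profiles drawn by public lotteries from a fixed distribution. They are independent of all values. ∎
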